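# Limits of Average-Case Guarantees for Analogical Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogical regression predicts a value by averaging the solutions of all analogical equations that involve the query. Its mean error is known to be at most $4\delta$ for targets within distance $\delta$ of an analogy-preserving function, under two assumptions on the sample. We study how far this bound can be improved or extended, working with bounded labels and in coordinates where analogies are arithmetic.

On every uniform grid with at least three values per attribute, we construct a target with $\delta$ exponentially small in the dimension $n$ for which the rule abstains or errs by nearly 1 on almost all queries, at every random sampling rate. We then consider the population form of the rule. For independent, identically distributed attributes, we prove a dichotomy. If the attribute law minimizes additive energy on its support, the bound $4\delta$ holds, and 4 is optimal when the variance is finite and nonzero. For every other discrete or absolutely continuous law, an exponentially small $\delta$ allows error close to 1. Finally, for the uniform distribution on any centrally symmetric convex body, the best constant is $e^{\Theta(n)}$. On Euclidean balls a dimension-free bound $6\delta^{3/4}$ survives, and its exponent is optimal.

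## 1 Introduction

Analogical inference assumes that when four items form a proportion $a:b::c:x$, their labels do too. Each triple of examples in proportion with a query $x$ then casts a vote for its label. For Boolean data, the votes are always right exactly when the target is affine (Couceiro et al. 2017). Real targets are at best close to affine, so the method needs a guarantee that tolerates small deviations.

Cunha et al. (2026) refuted an earlier guarantee of this kind (Couceiro et al. 2018) and extended the theory to real attributes and labels. They characterized the continuous analogy-preserving functions and bounded the regression error by four times the distance to this class. Their average-case bound assumes that every query receives the same number of votes, and that the voters deviate from the analogy-preserving function as much as a random point does.

Two questions follow. The first is whether the constant 4 can be lowered. The second is whether the assumptions can be dropped on natural domains, possibly at the price of a larger constant.

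We answer both questions negatively. We begin with a target on numerical grids that defeats the rule at every sampling rate (Theorem 2). For the population form of the rule with i.i.d. attributes, we then determine exactly which laws admit a dimension-free guarantee: they are the minimizers of additive energy. For these laws, given finite nonzero variance, the optimal dimension-free constant is 4 (Theorem 6). Lastly, we remove independence and show that the population rule needs an exponentially large constant on every centrally symmetric convex body with its uniform distribution (Theorem 7).

Section 2 fixes the setting and Section 3 gives the counter-example. Section 4 identifies its cause, Section 5 establishes the general results, and Section 6 returns to Boolean classification. The longer proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Analogy-based Regression

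In the framework of Cunha et al. (2026), attribute $j$ has an analogical power $p_j>0$ and the label has a power $q>0$. By their Lemma 11, the substitutions $x_j\mapsto x_j^{p_j}$ and $f\mapsto f^q$ reduce everything to the arithmetic proportion
$$a:b::c:x\iff a+x=b+c .$$
We use these coordinates throughout, including in hypotheses such as convexity. A constant $C$ in our bounds corresponds to $C^{1/q}$ for their $q$-distance.

We take labels in $[1,2]$, so that every label equation has a nonnegative solution. For a finite sample $S$, the *analogical root* $R_S(x)$ is then the set of triples $(a,b,c)\in S^3$ with $a+x=b+c$. We call $a,b,c$ the *voters*. When the root is nonempty, the prediction is
$$\overline x_{S,f}=\frac1{|R_S(x)|}\sum_{(a,b,c)\in R_S(x)}\big(f(b)+f(c)-f(a)\big).$$

For a distribution $P$ of queries, put $\delta(f)=\inf_g\int|f-g|\,dP$, where $g$ ranges over the affine functions. The continuous analogy-preserving functions are the affine functions with nonnegative coefficients. Our upper bounds hold for every affine $g$ and our lower bounds use only $g\equiv1$, so all results also hold for the distance to that smaller class.

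### 2.2 The Population Rule

Let $P$ have a density, also written $P$, with respect to counting measure or Lebesgue measure on $\mathbb R^n$. Integrals are sums in the first case. The *root density* is
$$r(x)=\iint P(b)P(c)P(b+c-x)\,db\,dc .$$
It is a probability density, and so is finite almost everywhere. It is positive at every atom of $P$ in the discrete case, and at every Lebesgue density point of $\{P>0\}$ in the continuous case. Thus $0<r<\infty$ holds $P$-almost surely.

Let $\Sigma$ be the measure $P(a)P(b)P(c)P(x)\,db\,dc\,dx$ on the quadruples with $a+x=b+c$. It is invariant under $a\leftrightarrow x$, under $b\leftrightarrow c$, and under $(x,a)\leftrightarrow(b,c)$.

**Definition 1.** Let $\pi=\Sigma/r(x)$ be the joint law of a query $x\sim P$ and a random triple from its root. The *population rule* and its error are
$$\overline x_{P,f}=\mathbb E_\pi[f(b)+f(c)-f(a)\mid x],\qquad \operatorname{err}(f)=\int|\overline x_{P,f}-f(x)|\,dP(x).$$
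We write $\kappa(P)$ for the least constant such that $\operatorname{err}(f)\le\kappa(P)\,\delta(f)$ for all measurable $f$ with values in $[1,2]$.

If $P$ is uniform on a finite set $D$, this is exactly the rule $\overline x_{D,f}$. For any discrete $P$, it is the limit of the sample rule on growing i.i.d. samples, with repetitions counted. For continuous $P$, it replaces the average over the root by an integral.

Let $P_a$ and $P_b$ be the laws of $a$ and $b$ under $\pi$; the law of $c$ is also $P_b$. For $f=1+\mathbf 1_H$, integrating the signed error gives
$$\delta(f)\le P(H),\qquad \operatorname{err}(f)\ge|2P_b(H)-P_a(H)-P(H)|.\tag{1}$$
For any $f$ and any affine $g$, put $u=\min(2,|f-g|)$. The error of one vote is at most $u(a)+u(b)+u(c)+u(x)$, so
$$\operatorname{err}(f)\le\int u\,d(P+P_a+2P_b).\tag{2}$$

### 2.3 Earlier Guarantees and Related Ideas

The closest result is Proposition 20 of Cunha et al. (2026). It gives the bound $4\delta$ when the sample is *regular*, meaning that all roots have the same nonzero size, and $|f-g|$ has the same mean on voters as on queries. Inequality (2) is their argument. We know of no earlier analysis of which distributions satisfy these assumptions.

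Several of our tools come from other fields. Lemma 4 is a version of the friendship paradox (Feld 1991), and its effect resembles hubness in nearest-neighbor methods (Radovanović, Nanopoulos, and Ivanović 2010). Green (2001) and White (2022) observed that minimizers of additive energy on an interval have constant triple convolution there. Lemma 8 combines the transport approach to Brunn–Minkowski stability (Figalli, Maggi, and Pratelli 2009; Cordero-Erausquin 2017) with Gaussian localization (Eldan 2013; El Alaoui and Montanari 2022). Related stability estimates in high dimension are due to Eldan and Klartag (2014).

## 3 A Counter-example on Numerical Grids

Consider one attribute, uniform on $\{0,1,2\}$. The roots of $0,1,2$ contain $6,7,6$ triples, and a given voter equals 1 in $2,3,2$ of them. A voter for a random query therefore equals 1 with probability
$$\frac13\Big(\frac26+\frac37+\frac26\Big)=\frac{23}{63},$$
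whereas the query equals 1 with probability $21/63$.

With $n$ attributes, let $H$ be the set of points having at least $22n/63$ coordinates equal to 1. Almost no query lies in $H$, and almost every voter does. For $f=1+\mathbf 1_H$, almost every vote is $2+2-2=2$, although the true value is 1. This failure persists on every grid and at every sampling rate.

**Theorem 2.** *There are absolute constants $\alpha,C>0$ with the following property. For all $k\ge3$ and $n\ge1$, give $D=\{0,\dots,k-1\}^n$ the uniform distribution. There is $f:D\to\{1,2\}$ with $\delta(f)\le e^{-\alpha n}$ such that, for every $\rho\in(0,1]$,*
$$\Pr\big[R_S(x)\ne\emptyset\ \text{ and }\ \overline x_{S,f}-f(x)<1-Ce^{-\alpha n}\big]\le Ce^{-\alpha n}.$$
*Here $S$ contains each point independently with probability $\rho$, and $x$ is an independent uniform query. Moreover, if $\mathbb E|S|\ge(3k)^{n/3}$, then $\Pr[R_S(x)=\emptyset]\le Ce^{-\alpha n}$.*

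The proof is in Appendix A. It shows that nearly all votes take the same wrong value, so replacing the mean by the median or the mode does not help.

## 4 Balanced Distributions

### 4.1 Voters Have Larger Roots than Queries

**Definition 3.** A distribution $P$ is *balanced* if $r$ is $P$-almost surely constant.

This is the population form of regularity. The other assumption of Cunha et al., if required for all targets, becomes $P_a=P_b=P$. The next lemma shows that the two are equivalent.

**Lemma 4.** *If $P$ is balanced, then $P_a=P_b=P$. Otherwise, for every $[0,1]$-valued $\psi$ that is a strictly increasing function of $r$,*
$$\int\psi\,dP_a>\int\psi\,dP\qquad\text{and}\qquad\int\psi\,dP_b>\int\psi\,dP .$$

*Proof.* If $P$ is balanced, then $\pi$ is a multiple of $\Sigma$, whose four marginals agree by symmetry.

In general, the symmetry that exchanges $x$ and $b$ gives
$$\int\psi\,dP_b-\int\psi\,dP=\int\frac{\psi(b)-\psi(x)}{r(x)}\,d\Sigma=\frac12\int\big(\psi(b)-\psi(x)\big)\Big(\frac1{r(x)}-\frac1{r(b)}\Big)d\Sigma .$$
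The last integrand is nonnegative, and it is positive whenever $r(b)\ne r(x)$.

The $(x,b)$-marginal of $\Sigma$ has density $P(x)P(b)\phi(b-x)$, where $\phi$ is the density of the difference of two independent draws from $P$. A random variable almost surely lies where its density is positive, so $\phi(b-x)>0$ holds $(P\otimes P)$-almost surely. This marginal therefore has the same null sets as $P\otimes P$. Hence the integral vanishes only if $r$ is almost surely constant.

The same argument applies to $a$, since the $(x,a)$-marginal has density $P(x)P(a)(P*P)(a+x)$. ∎

### 4.2 Characterizing Balanced Distributions

For a discrete or continuous density $\mu$ on $\mathbb R$, the *additive energy* is $\mathcal E(\mu)=\|\mu*\mu\|_2^2=\int r\,d\mu$. By its support we mean $\Omega=\{\mu>0\}$.

**Proposition 5.** *The law $\mu$ is balanced if and only if its energy is finite and minimal among the probability densities that vanish outside $\Omega$. In that case $\Omega$ has finite measure, and $\mu$ is the only balanced law with support $\Omega$.*

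*Proof.* Suppose $r=e>0$ almost everywhere on $\Omega$. Then $e|\Omega|\le\int r=1$ and $\mathcal E(\mu)=e$. Take Fourier transforms on $\mathbb R$, or in the discrete case on the group generated by $\Omega$. For a probability density $\mu'$ on $\Omega$ of finite energy, Plancherel's theorem and Hölder's inequality give
$$e=\int\mu' r=\langle\mu'*\mu,\mu*\mu\rangle\le\|\widehat{\mu'}\|_4\|\widehat\mu\|_4^3=\mathcal E(\mu')^{1/4}e^{3/4}.$$
So $\mu$ is a minimizer. It is unique because $\mathcal E(\mu')=\|\widehat{\mu'}\|_4^4$ is strictly convex.

Conversely, let $\mu$ be a minimizer of finite energy, and let $\varphi$ be bounded with $\int\varphi\,d\mu=0$. The derivative of $\mathcal E((1+t\varphi)\mu)$ at $t=0$ is $4\int\varphi r\,d\mu$. It vanishes for all such $\varphi$, so $r$ is almost surely constant. ∎

Balanced laws are therefore exceptional.

- Gaussian, exponential and Poisson laws are unbalanced, since their supports have infinite measure.
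- The uniform law on $[0,1]$ is unbalanced, since $r(t)=\frac12+t(1-t)$ there.
- Exactly one law with support $\{0,1,2\}$ is balanced. It is proportional to $(1,t,1)$, where $t\approx0.678$ solves $3+3t^2=6t+t^3$.
- Among densities with support $[0,1]$, the only candidate is the extremizer of the $L^2$ autoconvolution problem (White 2022). Vergara (2026, Corollary 5.7) shows that the minimizing probability density exists and is not square-integrable. Thus no bounded density with support $[0,1]$ is balanced. Our theorems do not use this last fact.

## 5 Optimal Performance Guarantees

### 5.1 Independent Attributes

For $P=\mu^{\otimes n}$, the law $\pi$ is a product over coordinates. In particular $P_a=\mu_a^{\otimes n}$ and $P_b=\mu_b^{\otimes n}$.

**Theorem 6.** *Let $\mu$ be a discrete or absolutely continuous law on $\mathbb R$. Consider the population rule for $P=\mu^{\otimes n}$, with labels in $[1,2]$.*

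1. *If $\mu$ is balanced, then $\kappa(P)\le4$ for every $n$. If in addition $\mu$ has finite nonzero variance, then $\kappa(P)\to4$ as $n\to\infty$.*
2. *If $\mu$ is unbalanced, there are $\alpha=\alpha(\mu)>0$ and functions $f_n$ with values in $\{1,2\}$ such that*
$$\delta(f_n)\le e^{-\alpha n}\qquad\text{and}\qquad\operatorname{err}(f_n)\ge1-3e^{-\alpha n}.$$
3. *If $\mu$ is unbalanced, put $\gamma=\max\{\mathrm{KL}(\mu_a\|\mu),\mathrm{KL}(\mu_b\|\mu)\}\in(0,\infty]$. Then $\sup\{\operatorname{err}(f):\delta(f)\le e^{-sn}\}$ tends to $0$ if $s>\gamma$, and has lower limit at least $1$ if $0<s<\gamma$.*

*Proof.* (1) The upper bound follows from (2) and Lemma 4.

For sharpness, we first show that in dimension one the pairs $(x,a)$ and $(x,b)$ have different laws. If they had the same law, the identity $\mathbb E[a\mid x]+x=2\mathbb E[b\mid x]$ would give $\mathbb E[b\mid x]=x$. Then $\mathbb E(b-x)^2=\mathbb Eb^2-\mathbb Ex^2=0$. This is impossible, because the law of $(x,b)$ has the same null sets as $\mu\otimes\mu$.

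Hence there is a set $I$, necessarily with $0<\mu(I)<1$, for which
$$u_a(x)=\frac{\pi(a\in I\mid x)}{\mu(I)}\qquad\text{and}\qquad u_b(x)=\frac{\pi(b\in I\mid x)}{\mu(I)}$$
are distinct probability densities with respect to $\mu$. Since $u_b>0$ almost surely, it also differs from $u_0=\mathbf 1_I/\mu(I)$. For $f=1+\mathbf 1_{I^n}$ we have $\delta(f)\le\mu(I)^n$ and
$$\operatorname{err}(f)=\mu(I)^n\,\big\|2u_b^{\otimes n}-u_a^{\otimes n}-u_0^{\otimes n}\big\|_{L^1(P)} .$$
By the law of large numbers, there are sets whose mass tends to 1 under $u_b^{\otimes n}$ and to 0 under the other two densities. So the norm tends to 4.

(2) Apply Lemma 4 to $\mu$ with $\psi=r/(1+r)$, and let $\Delta>0$ be the smaller of the two gaps. Set
$$H=\Big\{y:\ \frac1n\sum_{j=1}^n\psi(y_j)\ge\int\psi\,d\mu+\frac\Delta2\Big\}.\tag{3}$$
Hoeffding's inequality gives
$$\max\{P(H),\,1-P_a(H),\,1-P_b(H)\}\le e^{-n\Delta^2/2}.\tag{4}$$
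Now apply (1) to $f_n=1+\mathbf 1_H$.

(3) For $i\in\{a,b\}$, let $h_i=dP_i/dP$. As in Stein's lemma, $\frac1n\log h_i\to\mathrm{KL}(\mu_i\|\mu)$ in $P_i$-probability.

If $s>s'>\gamma$, then
$$\int u\,dP_i\le e^{s'n}\int u\,dP+2P_i(h_i>e^{s'n}),$$
and the first claim follows from (2).

If $s<\gamma$, take $i$ attaining $\gamma$ and let $H=\{h_i\ge e^{sn}\}$. Then $P(H)\le e^{-sn}$ and $P_i(H)\to1$. When $\mu_a=\mu_b$, the lower bound in (1) tends to 1. Otherwise, intersect $H$ with a set whose mass tends to 1 under $P_i$ and to 0 under the other voter law. The bound then tends to 1 or 2. ∎

Thus, for an unbalanced law, no function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ bounds the error in all dimensions.

### 5.2 Convex Domains

One might hope to recover a moderate constant by giving up independence and choosing a better-shaped domain. No ball of any norm achieves this.

**Theorem 7.** *There are absolute constants $\alpha>0$ and $n_0$ such that, if $n\ge n_0$ and $P$ is uniform on a centrally symmetric convex body in $\mathbb R^n$, then*
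$$e^{\alpha n}\le\kappa(P)\le1+3(9/4)^n .$$

The problem is invariant under invertible affine maps, so assume that the body satisfies $K=-K$. Put $\phi=\mathbf 1_K*\mathbf 1_K$ and $\nu=\phi*\mathbf 1_K=|K|^3r$. Let
$$V=\{z\in(\mathbb R^n)^3:z_1+z_2+z_3=0\},\qquad Q_x=\{z\in V:z_i+x/3\in K\text{ for }i=1,2,3\}.$$
We give $V$ its induced Euclidean metric and normalize its volume as $dz_1\,dz_2$, so that $|Q_x|=\nu(x)$.

The function $\nu$ is even and log-concave, so it is largest at 0. For $x\in K$ we have $\frac23Q_0\subseteq Q_x$. Also, $Q_0$ contains every $z\in V$ with $z_1,z_2\in K/2$. Hence
$$\nu\le\nu(0),\qquad \nu\ge(4/9)^n\nu(0)\ \text{ on }K,\qquad 4^{-n}|K|^2\le\nu(0)\le|K|^2.\tag{5}$$

The main step is to show that $\nu$ cannot have a flat top, even on an exponential scale. It is proved in Appendix B.

**Lemma 8.** *There are absolute constants $\varepsilon>0$ and $n_0$ such that, for $n\ge n_0$ and every convex body $K=-K$ in $\mathbb R^n$, the set $L=\{x\in K:\nu(x)\ge e^{-\varepsilon n}\nu(0)\}$ satisfies $|L|\le8^{-n}|K|$.*

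*Proof of Theorem 7.* The density of $P_b$ with respect to $P$ is the even continuous function
$$h(y)=\int_K\frac{\phi(x-y)}{\nu(x)}\,dx .$$
That of $P_a$ is $h(-y)$, so $P_a=P_b$. By (5), $h(y)\le(9/4)^n\nu(y)/\nu(0)\le(9/4)^n$, and (2) gives the upper bound.

Applying (1) to $H=tK$ and letting $t\to0$ gives $\kappa(P)\ge h(0)-1$. Now $\int_K\phi=\nu(0)$, whereas Lemma 8 and (5) give
$$\int_L\phi\le|K||L|\le2^{-n}\nu(0).$$
Therefore $h(0)\ge\int_{K\setminus L}\phi/\nu\ge e^{\varepsilon n}/2$. Take $\alpha=\varepsilon/2$ and enlarge $n_0$. ∎

Theorem 7 cannot be strengthened to the total failure of Theorem 6(2), because Euclidean balls retain a weaker guarantee. The proof is in Appendix C.

**Proposition 9.** *If $P$ is uniform on a Euclidean ball of any dimension, then $\operatorname{err}(f)\le6\,\delta(f)^{3/4}$ for every measurable $f$ with values in $[1,2]$. No bound $C\,\delta(f)^\lambda$ with $\lambda>3/4$ holds on Euclidean balls in all dimensions.*

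## 6 Consequences for the Boolean Case

On $\{0,1\}$, the minimal model of analogy is the relation $a+x=b+c$, and Klein's model is the same relation modulo 2. The analysis of Couceiro et al. (2018) concerns uniform attributes. Any fixed bias leads to total failure.

**Corollary 10.** *Let the attributes be independent Bernoulli variables with mean $\beta\notin\{0,\frac12,1\}$. In either model, consider the majority vote over the solvable triples of the root, weighted by their probabilities. There are $\alpha>0$ and Boolean functions $f_n$, within distance $e^{-\alpha n}$ of the zero function, on which this classifier errs with probability at least $1-10e^{-\alpha n}$.*

*Proof.* The difference $r(0)-r(1)$ equals $(1-2\beta)(1-3\beta+3\beta^2)$ in the minimal model and $(1-2\beta)^3$ in Klein's model. Both are nonzero, and the proof of Lemma 4 is also valid modulo 2.

Take $H$ as in (3), $f_n=\mathbf 1_H$ and $\alpha=\Delta^2/2$. By (4) and Markov's inequality, with probability at least $1-10e^{-\alpha n}$ the query has label 0 while triples labeled $(1,1,1)$ carry at least two thirds of the weight. These triples are solvable and vote 1. ∎

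## 7 Conclusion

For the population rule with i.i.d. attributes, regularity is exactly the condition under which a dimension-free average-case guarantee exists, and at most one law on each support satisfies it. On numerical grids, the failure occurs at every sampling rate. On centrally symmetric convex bodies, the best constant is exponential in the dimension.

Our exponential rates are small and, apart from the threshold $\gamma$, have not been optimized. The lower bounds concern voting over the whole root, and do not cover rules that select or reweight triples. We leave open whether Theorem 7 holds without central symmetry, and whether any sequence of convex bodies of growing dimension admits an exponent larger than $3/4$.

## Appendix

### A. Proof of Theorem 2

**The target.** For one attribute, the full root of $t\in\{0,\dots,k-1\}$ has size
$$N(t)=k^2-\binom{t+1}2-\binom{k-t}2\in\Big[\frac{k(k+1)}2,\,k^2\Big].$$
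Since $N(1)-N(0)=k-2>0$, the uniform law is unbalanced. Apply Lemma 4 with $\psi=N/k^2$, and let $\Delta_k>0$ be the smaller gap.

Uniformly in $t$, we have $\psi(t)=r_\infty(t/k)+O(1/k)$, where $r_\infty(s)=\frac12+s(1-s)$. By convergence of Riemann sums, the two gaps tend to those of the uniform law on $[0,1]$ with $\psi=r_\infty$. These are positive by Lemma 4, so $\Delta=\inf_{k\ge3}\Delta_k>0$.

Define $H$ by (3) and put $f=1+\mathbf 1_H$. By (4), $\delta(f)\le e^{-n\Delta^2/2}$.

**Typical queries.** Let $\eta=\max\{e^{-n\Delta^2/4},(3/4)^{n/3}\}$. By enlarging $C$, we may assume $\eta\le1/8$. By (4) and Markov's inequality, all but a fraction $4\eta$ of the queries have two properties: $x\notin H$, and at most a fraction $\eta$ of the triples of $R_D(x)$ have a point outside $H$.

Fix such an $x$, and put $W=|R_D(x)|=\prod_jN(x_j)$ and $m=\rho^3W$. Since $4k/(k+1)^2\le3/4$ and $W\ge6^n$,
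$$k^n\le\eta W^{2/3}\qquad\text{and}\qquad W^{-1/3}\le\eta .$$

**Moments.** Call a triple *good* if its three points are distinct and lie in $H$, and *bad* otherwise. Let $X_{\rm good}$ and $X_{\rm bad}$ count these triples in $R_S(x)$.

Any two entries of a triple determine the third. So at most $3k^n$ triples have a repeated point, and all of them except $(x,x,x)$ contain two distinct points. Therefore
$$\mathbb EX_{\rm bad}\le\eta m+3k^n\rho^2+\rho\le5\eta\max(1,m),\qquad \mathbb EX_{\rm good}\ge(1-4\eta)m\ge m/2 .$$
A point belongs to at most $3k^n$ triples, and a pair of distinct points to at most 6. Summing over pairs of good triples that share exactly one point, and over those that share at least two, gives
$$\operatorname{Var}X_{\rm good}\le9Wk^n\rho^5+18W\rho^3\le9\eta m^{5/3}+18m .$$

**Conclusion.** If $m\le\eta^{-1/2}$, then $X_{\rm bad}=0$ with probability at least $1-5\sqrt\eta$. If $m>\eta^{-1/2}$, the inequalities of Chebyshev and Markov give $X_{\rm good}\ge m/4$ and $X_{\rm bad}\le\sqrt\eta\,m$ with probability $1-O(\sqrt\eta)$.

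In both cases $X_{\rm bad}\le4\sqrt\eta\,X_{\rm good}$ with probability $1-O(\sqrt\eta)$. Good triples vote 2 and bad triples vote at least 0. So on this event, a nonempty root gives $\overline x_{S,f}\ge2-8\sqrt\eta$, while $f(x)=1$.

Finally, $\rho k^n\ge(3k)^{n/3}$ implies $m\ge(3/2)^n>\eta^{-1/2}$. The second case then applies, and the root is nonempty with probability $1-O(\sqrt\eta)$. ∎

### B. Proof of Lemma 8

Write $B$ for the centered Euclidean ball of radius $\sqrt n$ in $\mathbb R^n$, $d$ for Euclidean distance, and $\|\cdot\|_1$ for the trace norm. Besides the Brunn–Minkowski inequality, we use the following results.

- **(F1)** There is an absolute constant $A$ such that every origin-symmetric convex body has an invertible linear image $K$ with this property: for all $t\ge1$, at most $e^{An/t}$ translates of $tB$ suffice to cover $K$, and at most $e^{An/t}$ translates of $tK$ suffice to cover $B$ (Pisier 1989).
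- **(F2)** The Brenier map between the uniform laws on two convex bodies is, on the interior, the gradient of a smooth strictly convex function (Caffarelli 1992).
- **(F3)** A Gaussian law of covariance $R^2I$ conditioned on a convex body is the image of the standard Gaussian law under an $R$-Lipschitz map (Caffarelli 2000).
- **(F4)** Let $G,G'$ be independent standard Gaussian vectors and $G_s=sG+\sqrt{1-s^2}\,G'$. For Lipschitz vector fields $F_1,F_2$,
$$\mathbb E\langle F_1(G),F_2(G)-\mathbb EF_2(G)\rangle=\int_0^1\mathbb E\operatorname{tr}\big(DF_1(G_s)^{\top}DF_2(G)\big)\,ds$$
(see Houdré and Pérez-Abreu 1995).
- **(F5)** For independent uniform points of two sets, the probability that their sum lies in a third set does not decrease when all three sets are replaced by centered balls of the same volumes (Riesz's inequality; Lieb and Loss 2001, Theorem 3.7).

Put $K$ in the position given by (F1), and suppose that $|L|>8^{-n}|K|$. We will choose $t$ large and then $\varepsilon$ small. Set
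$$R^2=t^3,\qquad I_0=(3A+2)n/t,\qquad\zeta=24R^2\sqrt\varepsilon .$$
Let $Z$ and $X$ be independent and uniform on $Q_0$ and $L$, respectively. We show that a large part of $Q_0$ lies close to $Q_X$, and deduce that a small neighborhood of $Q_0$ has too much volume.

**Step 1: the transport from $Q_0$ to $Q_x$ has derivative close to the identity.** Fix $x\in L$. Let $T:Q_0\to Q_x$ be the map of (F2), put $v(z)=T(z)-z$, and let $\lambda_1,\dots,\lambda_{2n}>0$ be the eigenvalues of $DT(Z)$. Their product is $\nu(x)/\nu(0)\ge e^{-\varepsilon n}$.

For $0<s<1$, the map $z\mapsto z+sv(z)$ is injective on the interior of $Q_0$. Its image lies in $Q_{sx}$, which has volume at most $|Q_0|$. A change of variables and Jensen's inequality give
$$\mathbb E\sum_i\frac1s\log\big(1+s(\lambda_i-1)\big)\le0 .$$
The sum increases as $s\downarrow0$ and is at least $-\varepsilon n$. By monotone convergence, $\mathbb E\sum_i(\lambda_i-1)\le0$. Hence
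$$\tfrac12\,\mathbb E\sum_i(1-\lambda_i)_+^2\le\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)\le\varepsilon n .$$
By Cauchy–Schwarz, $\mathbb E\sum_i(1-\lambda_i)_+\le2\sqrt\varepsilon\,n$. Since $|\lambda-1|=(\lambda-1)+2(1-\lambda)_+$, we obtain
$$\mathbb E\|Dv(Z)\|_1\le4\sqrt\varepsilon\,n.\tag{6}$$

**Step 2: a large part of $Q_0$ is moved almost by a translation.** Let $\Theta=Z+RG$, where $G$ is an independent standard Gaussian vector in $V$. Write $P_\theta$ for the law of $Z$ given $\Theta=\theta$, and $\mathbb E_\theta$ for its expectation. This law is a Gaussian of covariance $R^2I$ conditioned on $Q_0$.

Cover $K$ by translates of $tB$ as in (F1), and let $J$ record the first translate containing each of $Z_1,Z_2,Z_3$. The entropy of $J$ is at most $3An/t$. Given $J$, the covariance of $Z$ has trace at most $3t^2n$, so the Gaussian channel bound gives $I(Z;\Theta\mid J)\le3t^2n/(2R^2)$. Therefore
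$$\mathbb E\,\mathrm{KL}\big(P_\Theta\,\|\,\mathrm{Unif}(Q_0)\big)=I(Z;\Theta)\le I_0.\tag{7}$$

Next, every 1-Lipschitz map $F:V\to V$ satisfies
$$\big|\mathbb E_\theta\langle F(Z),v(Z)-\mathbb E_\theta v(Z)\rangle\big|\le R^2\,\mathbb E_\theta\|Dv(Z)\|_1.\tag{8}$$
To see this, let $\Phi$ be the map of (F3) for $P_\theta$. Apply (F4) to $F\circ\Phi$ and $v(\tau\Phi)$ with $0<\tau<1$. The latter map is Lipschitz because $\tau Q_0$ is a compact subset of the interior of $Q_0$. The trace in (F4) is at most $R^2\|Dv(\tau\Phi(G))\|_1$ in absolute value. Now let $\tau\uparrow1$. The left side converges because $v$ is bounded and continuous on the interior. The right side converges by a change of variables and dominated convergence, since $\|Dv\|_1$ is integrable and $P_\theta$ has a bounded continuous density on $Q_0$.

Let $w=\mathbb E_\theta v(Z)$, let $\Pi$ be the nearest-point projection onto $Q_x$, and take $F(z)=z+w-\Pi(z+w)$. This map is 1-Lipschitz. Since $T(z)\in Q_x$, we have $\langle F(z),T(z)-\Pi(z+w)\rangle\le0$, and so
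$$d(z+w,Q_x)^2=|F(z)|^2\le\langle F(z),w-v(z)\rangle .$$
Define $e(\theta,x)=\min_{w\in V}\mathbb E_\theta\,d(Z+w,Q_x)^2$. By (8) and (6), $\mathbb E\,e(\Theta,x)\le4R^2\sqrt\varepsilon\,n=\zeta n/6$ for every $x\in L$.

Together with (7), Markov's inequality yields one $\theta$ such that
$$\mathrm{KL}\big(P_\theta\,\|\,\mathrm{Unif}(Q_0)\big)\le3I_0\qquad\text{and}\qquad\mathbb E_X\,e(\theta,X)\le\zeta n/2 .$$
For this $\theta$, choose minimizers $w(x)$ measurably, and set
$$\Gamma_0=\{z\in Q_0:\ \mathbb E_X\,d(z+w(X),Q_X)^2\le\zeta n\}.$$
Then $P_\theta(\Gamma_0)\ge1/2$. The data-processing inequality gives $\frac12\log(|Q_0|/|\Gamma_0|)-\log2\le3I_0$, that is,
$$|\Gamma_0|\ge\tfrac14e^{-6I_0}|Q_0|.\tag{9}$$

**Step 3: symmetry removes the translation.** The cyclic shift $\xi(z_1,z_2,z_3)=(z_2,z_3,z_1)$ is an isometry of $V$ that preserves every $Q_x$. It satisfies $w+\xi w+\xi^2w=0$ for all $w\in V$. Put
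$$\Gamma=\tfrac13(\Gamma_0+\xi\Gamma_0+\xi^2\Gamma_0)\subseteq Q_0 .$$
By Brunn–Minkowski, $|\Gamma|\ge|\Gamma_0|$.

Each $z\in\Gamma$ has the form $\frac13\sum_{i=0}^2\xi^iz^{(i)}$ with $z^{(i)}\in\Gamma_0$. It therefore equals $\frac13\sum_i\xi^i(z^{(i)}+w(x))$ for every $x\in L$. Convexity of $d(\cdot,Q_x)^2$ gives $\mathbb E_X\,d(z,Q_X)^2\le\zeta n$. In particular,
$$\mathbb E_X\,d(z_i+X/3,K)^2\le\zeta n\qquad(z\in\Gamma,\ i=1,2,3).\tag{10}$$

**Step 4: comparison of volumes.** Let $K^+=K+2\sqrt\zeta B$ and $Q^+=V\cap(K^+)^3$, and let $X'$ be an independent copy of $X$. Fix $z\in\Gamma$. Since $L=-L$, (10) and Markov's inequality show that each event $z_i\pm X/3\notin K^+$ has probability at most $1/4$. Hence each of the independent points
$$z+\tfrac13(X,0,-X)\qquad\text{and}\qquad z+\tfrac13(0,X',-X')$$
lies in $Q^+$ with probability at least $1/2$. As $Q^+$ is convex, the vector $Y=\frac16(X,X',-X-X')$ satisfies
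$$\Pr[z+Y\in Q^+]\ge1/4\qquad\text{for all }z\in\Gamma.\tag{11}$$
This vector is uniform on a set $M\subseteq V$ of volume $6^{-2n}|L|^2$.

By (F1), $K^+$ is covered by at most $e^{An/t}$ translates of $(1+2t\sqrt\zeta)K$. Since $\nu\le\nu(0)$, the product of any three of them meets $V$ in a set of volume at most $(1+2t\sqrt\zeta)^{2n}|Q_0|$.

Write $\operatorname{rad}U=(|U|/|Q_0|)^{1/(2n)}$. The covering bound, (9), (5) and the assumption on $|L|$ give
$$\operatorname{rad}Q^+\le e^{3A/(2t)}(1+2t\sqrt\zeta),\qquad 2^{-1/n}e^{-(9A+6)/t}\le\operatorname{rad}\Gamma\le1,\qquad\tfrac1{48}\le\operatorname{rad}M\le1 .$$
Choose absolute constants $t$ large and then $\varepsilon$ small so that, for all large $n$,
$$(\operatorname{rad}Q^+)^2\le(\operatorname{rad}\Gamma)^2+(\operatorname{rad}M)^2-\tfrac12\,48^{-2}.\tag{12}$$

Let $U_1,U_2$ be independent and uniform in the centered balls of $\mathbb R^{2n}$ with radii $\operatorname{rad}\Gamma$ and $\operatorname{rad}M$. By (11) and (F5),
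$$\Pr\big[|U_1+U_2|\le\operatorname{rad}Q^+\big]\ge1/4 .$$
However, each $|U_i|^2$ differs from its squared radius by $O(1/n)$ in mean, and $\mathbb E\langle U_1,U_2\rangle^2\le1/(2n)$. By (12), the probability above tends to 0 as $n\to\infty$, uniformly in $K$. This is a contradiction once $n$ exceeds an absolute constant. ∎

### C. Proof of Proposition 9

Let $K$ be the unit ball. Then $\nu$ is continuous, radial and nonincreasing in the radius, and we write $\nu(t)$ for its value at radius $t$. Put $\bar\nu=\int\nu\,dP$, and let $\sigma$ be $\Sigma$ normalized to mass 1. Each marginal of $\sigma$ has density $\nu/\bar\nu$ with respect to $P$, and $\pi=(\bar\nu/\nu(x))\,\sigma$.

For $s,t\in(0,1]$, Plancherel's theorem and Hölder's inequality give
$$\sigma(x\in sK,\ b\in tK)=\frac{\int\widehat{\mathbf 1_{sK}}\,\widehat{\mathbf 1_{tK}}\,\widehat{\mathbf 1_K}^{\,2}}{\int\widehat{\mathbf 1_K}^{\,4}}\le(st)^{3n/4},\tag{13}$$
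because $\|\widehat{\mathbf 1_{tK}}\|_4=t^{3n/4}\|\widehat{\mathbf 1_K}\|_4$.

**Upper bound.** By (13), $\sigma(b\notin tK)\ge1-t^{3n/4}$. Dividing by $1-t^n$ and letting $t\uparrow1$ gives $\nu(1)\ge\frac34\bar\nu$. Thus $\pi\le\frac43\sigma$.

Among sets of a given volume, centered balls have the largest mass under the marginal of $\sigma$. So (13) yields
$$P_a(H)=P_b(H)\le\tfrac43P(H)^{3/4}\qquad\text{for every measurable }H .$$
For $0\le u\le2$, Jensen's inequality then gives
$$\int u\,dP_b\le\frac43\int_0^2P(u>s)^{3/4}\,ds\le\frac43\,2^{1/4}\Big(\int u\,dP\Big)^{3/4}.$$
Since $\delta(f)\le1$, (2) gives $\operatorname{err}(f)\le\delta(f)+4\cdot2^{1/4}\delta(f)^{3/4}\le6\,\delta(f)^{3/4}$.

**Sharpness.** Let $|x|=t\le1$. For $z\in V$ we have $\sum_i|z_i+x/3|^2=|z|^2+t^2/3$, so $Q_x$ lies in the ball $\{z\in V:|z|^2\le3(1-t^2/9)\}$.

Conversely, shrink this ball by a fixed factor $\beta<1$ and draw $z$ uniformly from it. Then $|z_i|^2\to\beta^2(1-t^2/9)$ and $\langle z_i,x\rangle\to0$ in probability, so $z\in Q_x$ with probability tending to 1. Hence $(\nu(t)/\nu(0))^{1/n}\to1-t^2/9$.

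Since $\nu(1)\le\bar\nu\le\frac43\nu(1)$, for each fixed $\tau>0$ we get
$$\frac{\nu(e^{-\tau})}{\bar\nu}=e^{n\ell(\tau)+o(n)},\qquad \ell(\tau)=\log\frac{9-e^{-2\tau}}8\in\Big[\frac\tau4-\frac{\tau^2}3,\ \frac\tau4\Big].$$
The last inclusion follows from $\ell(0)=0$, $\ell'(0)=\frac14$ and $-\frac9{16}\le\ell''\le0$.

Let $H=e^{-\tau}K$, so that $P(H)=e^{-\tau n}$. Then
$$\sigma(b\in H)\ge e^{-n(3\tau/4+\tau^2/3)-o(n)}.$$
By (13), the part of this event where $x\in e^{-\tau^2}K$ has mass at most $e^{-n(3\tau/4+3\tau^2/4)}$, which is negligible in comparison. On the remaining part, $\nu(x)/\bar\nu\le e^{n\tau^2/4+o(n)}$. Hence $P_b(H)\ge e^{-n(3\tau/4+\tau^2)}$ for large $n$.

By (1), the function $f=1+\mathbf 1_H$ satisfies
$$\delta(f)\le e^{-\tau n}\qquad\text{and}\qquad\operatorname{err}(f)\ge e^{-n(3\tau/4+\tau^2)}-e^{-\tau n}.$$
Given $\lambda>3/4$, choose $0<\tau<\min\{\frac14,\lambda-\frac34\}$. Then $\operatorname{err}(f)/\delta(f)^\lambda\to\infty$ as $n\to\infty$. ∎
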